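\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Vote Delegation under Sybil Attacks:\\ How Much Can the Majority Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can any form of vote delegation help the ex-ante majority when voters are free to create false identities? We study binary decisions in which voters have arbitrary stakes and independent, identically distributed preferences, and may split, but not pool, their stakes. We allow every randomized procedure that sees only balances and ballots and treats the two alternatives symmetrically. We show that the smallest achievable probability of a minority victory is $e^{-(1+o(1))J}$, where $J$ is the best Chernoff exponent of a majority vote whose weights are superadditive in stake. For fixed preference probabilities, the $o(1)$ term vanishes as $J\to\infty$, uniformly in the number of voters and their stakes. A Sybil-proof form of random delegation, tuned to the stakes, attains this exponent when there are enough equal-weight delegators. We then determine how much can be gained. If the minority wins conventional token voting with probability $\varepsilon$, then under every procedure it can win with probability at least $c\,\varepsilon^{3/2}$, where $c>0$ depends only on the preference probabilities. No smaller exponent works for all preference probabilities. For fixed ones, we characterize the sharp exponent and show that it lies strictly between $1$ and $3/2$. In the most favorable communities, uniform delegation with a minimum account balance comes arbitrarily close to it.
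\end{abstract}

\section{Introduction}

Most blockchains and DAOs weight votes by stake. If all voters are equally likely to support the better alternative, this wastes information, since equal weights would select that alternative at least as often. Gersbach, Schneider and Shahkar~\cite{GSS} show that vote delegation can recover the loss. When many equal-weight delegators each pick a voter uniformly at random, the outcome approaches that of an equal-weight vote. They also observe that this fails on a permissionless chain. A voter who spreads her stake over many accounts, in a \emph{Sybil attack}, collects nearly all delegated votes. They conclude that delegation should be prohibited where such attacks cannot be prevented.

That argument concerns one delegation rule. A designer could also impose a minimum balance, make the chance of receiving votes depend on the balance, draw a committee, or let the weight of each account depend on all other ballots. We therefore ask: among \emph{all} procedures that work without identities, which is best for the ex-ante majority, and how much better is it than conventional voting?

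We use the random model of~\cite{GSS}. Each voter independently prefers $A$ with probability $p$ and $B$ with probability $q<p$. Stakes are arbitrary. A procedure sees the balance and the ballot of each account, and it treats $A$ and $B$ symmetrically. Voters may split their stakes but cannot pool them. The \emph{error} of a procedure is the probability that $B$ wins when its supporters split optimally. For a Sybil-proof procedure this is simply the probability that $B$ wins.

We obtain four results. First, up to lower-order terms in the exponent, the best procedure is a weighted majority in which a balance $s$ receives weight $\phi(s)$, for a superadditive function $\phi$ chosen for the community (Theorem~\ref{thm:opt}). The lower-order terms depend on the stakes and the number of voters only through the exponent itself. With enough equal-weight delegators, the same exponent is reached by delegating with probabilities proportional to $\phi$ (Proposition~\ref{prop:del}).

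Second, the gain over conventional voting has a universal limit (Theorem~\ref{thm:gain}). For every community and every procedure,
\begin{equation}\label{eq:main}
\text{error of the procedure}\ \ge\ c(p,q)\cdot(\text{error of conventional voting})^{3/2},
\end{equation}
with $c(p,q)>0$. The sharp exponent $\rho(p,q)$ lies strictly between $1$ and $3/2$, and it tends to $3/2$ as $p=1-q\to1$. It is approached in communities with two stake levels, by the delegation rule of~\cite{GSS} combined with a minimum balance.

Third, two exact statements hold in communities of any size. If $k$ voters hold half of the stake, then some $\lfloor 3k/2\rfloor$ voters can win with probability at least one half under any procedure, and this number is sharp (Proposition~\ref{prop:nak}). Moreover, under full turnout, every Sybil-proof procedure that differs from conventional voting outside of ties harms the majority in some community (Proposition~\ref{prop:nfl}).

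Fourth, the characterization and inequality~\eqref{eq:main} extend to costly identities, with a shifted benchmark, and to several alternatives when each account votes for its owner's favorite (Corollaries~\ref{cor:cost} and~\ref{cor:multi}).

For practice, this means that Sybil attacks alone do not justify a ban on delegation. In suitable communities, a Sybil-proof delegation rule lowers the error by a factor that is exponential in the number of voters. However, the rule has to be fitted to the stake distribution, and no design improves the error exponent by more than one half.

The reason is a bin packing problem. The minority achieves a draw against any procedure as soon as it can cut its stakes into copies of the majority's accounts. Having as much stake as the majority is not enough for this, because each cut can leave an unusable remainder. To leading order, these remainders are the only resource a designer has.

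Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:del} constructs Sybil-proof delegation rules. Sections~\ref{sec:opt} and~\ref{sec:gain} prove the two theorems. Section~\ref{sec:small} treats small communities, Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:conc} concludes.

\section{Related Literature}\label{sec:lit}

Random delegation under private preferences is studied by Gersbach et al.~\cite{GMS} for equal weights and in~\cite{GSS} for unequal weights. Kahng et al.~\cite{KMP} and Strnad~\cite{Strnad} ask when delegation improves accuracy if voters differ in competence. Nitzan and Paroush~\cite{NP} determine the optimal decision rule when identities are known.

Sybil attacks were named in the work of Douceur~\cite{Douceur}. Conitzer~\cite{Conitzer} shows that voting rules which resist free false identities barely respond to preferences. Wagman and Conitzer~\cite{WC} find the optimal two-alternative rule when additional votes have a utility cost. These models have no stake that limits what a voter can imitate.

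The closest results with stake are those of Mohan et al.~\cite{MKB} and Bennett et al.~\cite{BVBL}. The first paper shows that a rule weighted by tokens alone cannot be both Sybil-resistant and non-plutocratic. The second shows that, if the weight of an account is a nontrivial function of its balance, splitting yields voting power at least linear in the attacker's budget, even with fees and minimum balances. It also computes the slope for concave rules. These results concern voting power. We bound the probability of a wrong decision, allow procedures that are not weighted majorities, and identify both the optimum and the sharp gap to linear weights. To our knowledge, neither was known.

Chen et al.~\cite{CPR} and Leshno and Strack~\cite{LS} characterize proportional block rewards by resistance to splitting and merging. Their setting has no analogue of our gain, which also disappears here if stakes can be pooled (Section~\ref{sec:model}). Lenzi~\cite{Lenzi} obtains Sybil resistance in Bayes--Nash equilibrium by means of transfers. Pan et al.~\cite{PMSM} show for allocation problems that Bayesian Sybil-proofness is weaker than the dominant-strategy notion that we use.

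Our proofs borrow several ideas. Superadditive functions describe the dual of the configuration program for bin packing~\cite{GG,FS}. Lemma~\ref{lem:round} uses the linear grouping of Fernandez de la Vega and Lueker~\cite{FL} and the rounding of a nearly integral solution, as in~\cite{KK}. Lemma~\ref{lem:dual} is a least favorable distribution argument in the spirit of Huber and Strassen~\cite{HS}.

\section{The Model}\label{sec:model}

A \emph{community} consists of $n\geq1$ voters with stakes $w_1\ge\dots\ge w_n>0$. Preferences are independent variables $Z_i$ with a common law $\nu$. We have $Z_i=-1$ (an $A$-voter) with probability $p$, and $Z_i=1$ (a $B$-voter) with probability $q$, where $p>q>0$. With the remaining probability $1-p-q$, the voter is absent and $Z_i=0$. The model of~\cite{GSS} is the case $q=1-p$. We write $\ba$ and $\bb$ for the multisets of stakes of the $A$-voters and of the $B$-voters.

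A \emph{procedure} is a function $f(\bb,\ba)\in[0,1]$, defined on all pairs of finite multisets of positive numbers. It gives the probability that $B$ wins when accounts with balances $\bb$ vote for $B$ and accounts with balances $\ba$ vote for $A$. We require only that
\[
f(\bb,\ba)+f(\ba,\bb)=1 .
\]
Without this symmetry one could always select $A$. The designer may choose $f$ with knowledge of $p$, $q$ and $w$. Delegators who cannot tell accounts apart except by their balances are part of the internal randomness of $f$.

A voter with stake $s$ may replace her account by finitely many accounts, possibly none, with total balance at most $s$. All of them vote for her alternative. We write $\bb\rhd\bb'$, and say that $\bb$ can \emph{imitate} $\bb'$, if $\bb'$ arises from $\bb$ by such replacements. Equivalently, items of sizes $\bb'$ can be packed into bins of capacities $\bb$. A procedure is \emph{Sybil-proof} if no replacement by a single voter ever raises the winning probability of her alternative. By iteration, this means that $f(\bb',\ba)\le f(\bb,\ba)$ whenever $\bb\rhd\bb'$.

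The error of a procedure and the optimal error are
\[
P_f(B\mid w)=\E\sup_{\bb':\ \bb\rhd\bb'}f(\bb',\ba),\qquad P^*(B\mid w)=\inf_f P_f(B\mid w).
\]
The infimum includes procedures that are not Sybil-proof. For Sybil-proof $f$ the error is $\E f(\bb,\ba)$, so our lower bounds then require no coordination among voters.

\emph{Conventional voting} selects the side with more stake and breaks ties with a fair coin. It is Sybil-proof, and we denote its error by $P^c(B\mid w)$.

Since $f(\ba,\ba)=1/2$, every procedure satisfies
\begin{equation}\label{eq:imit}
P_f(B\mid w)\ \ge\ \tfrac12\,\PP(\bb\rhd\ba).
\end{equation}
Defensive splitting by the $A$-voters does not prevent imitation, because $\rhd$ is transitive. If the $B$-voters could pool their stakes, the same argument would give $P_f\ge P^c/2$. Our lower bounds therefore survive pooling, but the gains do not.

\begin{example}\label{ex:1}
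Let $w=(3,3,2,2,2)$ and $q=1-p$. In conventional voting, the two large voters tie with the three small ones. However, $\{3,3\}$ cannot imitate $\{2,2,2\}$. Giving weight $\lfloor s/2\rfloor$ to a balance $s$ is Sybil-proof and leaves every voter with one vote. This lowers the error by $\frac12p^2q^2(p-q)$. For $p=0.9$ it falls from $0.0118$ to $0.00856$.
\end{example}

We measure errors by their exponents. Put
\[
\psi(t)=-\log\E e^{tZ_1}=-\log\bigl(1-p-q+pe^{-t}+qe^{t}\bigr),\qquad \theta=\tfrac12\log\frac pq .
\]
The function $\psi$ is strictly concave, with $\psi(0)=0$ and $\psi(2\theta-t)=\psi(t)$. It is maximal at $\theta$ and tends to $-\infty$ in both directions. For a nonnegative weight vector $v$, let
\[
I(v)=\max_{\lambda\ge0}\sum_i\psi(\lambda v_i).
\]
Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
P^c(B\mid v)\le\PP\Bigl(\sum_iv_iZ_i\ge0\Bigr)\le e^{-I(v)} .
\end{equation}
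Let $w^{(\ell)}$ consist of $\ell$ copies of a community $w$. Then $I(w^{(\ell)})=\ell I(w)$, and Cram\'er's theorem~\cite{DZ} gives
\begin{equation}\label{eq:cramer}
P^c(B\mid w^{(\ell)})=e^{-\ell I(w)+o(\ell)}\qquad(\ell\to\infty).
\end{equation}

\section{Delegation with Superadditive Weights}\label{sec:del}

Let $\Phi$ be the set of functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(s+s')\ge\phi(s)+\phi(s')$ for all $s,s'$. Such functions are nondecreasing and vanish at $0$. We write $\phi(w)$ for the vector $(\phi(w_i))_i$. For a multiset $\bb$, we write $\phi[\bb]=\sum_{s\in\bb}\phi(s)$. Each $\phi\in\Phi$ defines two procedures.
\begin{itemize}
\item \emph{$\phi$-majority} compares $\phi[\bb]$ with $\phi[\ba]$ and breaks ties with a fair coin.
\item In \emph{$\phi$-delegation}, each of $m$ delegators of weight one independently picks a voting account, with probability proportional to $\phi$ of its balance. They abstain if all these values are zero. A weighted majority of own and delegated weight then decides.
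\end{itemize}
The choice $\phi(s)=\lfloor s\rfloor$ has a simple meaning if all stakes are at least $1$. It is uniform delegation as in~\cite{GSS}, with a minimum balance of $1$, after every voter has opened as many accounts as she can.

\begin{proposition}\label{prop:del}
For every $\phi\in\Phi$ and every $m$, both procedures are Sybil-proof. The error of $\phi$-majority is at most $e^{-I(\phi(w))}$. The limit superior, as $m\to\infty$, of the error of $\phi$-delegation is at most the same quantity.
\end{proposition}

\begin{proof}
A replacement by a $B$-voter increases neither the total stake of $\bb$ nor $\phi[\bb]$. Under both procedures, the probability that $B$ wins is nondecreasing in these two numbers. Thus both are Sybil-proof. If $\phi[\ba]>\phi[\bb]$, then $A$ wins under $\phi$-majority. In that case each delegator picks an $A$-account with probability above $1/2$, so $A$ also wins under $\phi$-delegation with probability tending to one. Now apply~\eqref{eq:chernoff} to $v=\phi(w)$. \qed
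\end{proof}

The best exponent available in this way is
\begin{equation}\label{eq:J}
J(w)=\max_{\phi\in\Phi}I(\phi(w))=\max_{\phi\in\Phi}\sum_i\psi(\phi(w_i)).
\end{equation}
This is a finite concave program. Indeed, a vector $t\ge0$ equals $\phi(w)$ for some $\phi\in\Phi$ if and only if $a\cdot t\le t_i$ for all $i$ and all $a\in\mathbb N_0^n$ with $a\cdot w\le w_i$. Necessity is clear. For sufficiency, take
\[
\phi(s)=\max\{a\cdot t:\ a\in\mathbb N_0^n,\ a\cdot w\le s\}.
\]
The feasible set is therefore a polyhedral cone. Since $\psi$ is bounded above and tends to $-\infty$, the maximum is attained. Taking $\phi$ linear shows that $J(w)\ge I(w)>0$.

\section{The Best Procedure under Sybil Attacks}\label{sec:opt}

The next theorem shows that no procedure, however complicated, does substantially better than those of Section~\ref{sec:del}. In this section, $C$ denotes positive constants that depend only on $p$ and $q$ and may change from line to line.

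\begin{theorem}\label{thm:opt}
For every community $w$, with $J=J(w)$,
\[
\exp\bigl(-J-C(1+J)^{3/4}\log(2+J)\bigr)\ \le\ \tfrac12\,\PP(\bb\rhd\ba)\ \le\ P^*(B\mid w)\ \le\ e^{-J}.
\]
\end{theorem}

The last two inequalities follow from~\eqref{eq:imit} and Proposition~\ref{prop:del}. For the first, we find a law of preferences, at relative entropy $J$ from the true one, under which the minority can imitate the majority in a fractional sense. We then turn this into an exact imitation. The difficulty is to do so at a cost that does not grow with $n$ or with the number of different scales among the stakes.

\subsection{Three packing lemmas}

By convention, items of size zero need no bin.

\begin{lemma}\label{lem:cut}
If the total size of some items is at most the total capacity of $k\ge1$ bins, then all but at most $k-1$ items can be packed.
\end{lemma}

\begin{proof}
Place the bins end to end on a line, and do the same with the items. Discard each item whose interior contains one of the $k-1$ boundaries between bins. \qed
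\end{proof}

\begin{lemma}\label{lem:round}
Let $U$ be a finite multiset of bins, and let $V$ be a multiset of at most $k^2$ items, where $k\ge1$ is an integer. If $\phi[U]\ge\phi[V]$ for all $\phi\in\Phi$, then all but at most $2k$ items can be packed into $U$.
\end{lemma}

\begin{proof}
We may assume that all sizes are positive. Suppose first that the items have $d$ distinct sizes $s=(s_1,\dots,s_d)$, with multiplicities $\mu\in\mathbb N_0^d$. For $x\ge0$, let $\mathcal P_x=\{a\in\mathbb N_0^d:a\cdot s\le x\}$. For any $y\in\mathbb R^d$, the function $\phi_y(x)=\max_{a\in\mathcal P_x}a\cdot y$ belongs to $\Phi$, and $\phi_y(s_j)\ge y_j$. Hence
\[
\mu\cdot y\le\phi_y[V]\le\phi_y[U]=\sum_{x\in U}\max_{a\in\mathcal P_x}a\cdot y .
\]
By the separation theorem, $\mu\in\sum_{x\in U}\conv\mathcal P_x$.

The Shapley--Folkman lemma~\cite{Starr} states that a point in a sum of convex hulls of subsets of $\mathbb R^d$ has a representation in which all but at most $d$ summands lie in the sets themselves. So $\mu=\sum_xa_x$ with $a_x\in\conv\mathcal P_x$, and $a_x\in\mathcal P_x$ except for at most $d$ bins. Fill each nonexceptional bin according to $a_x$. The remaining items have total size at most the capacity of the exceptional bins. By Lemma~\ref{lem:cut}, at most $d$ items stay unpacked.

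In general, let the items be $v_1\ge\dots\ge v_g$, where we may assume $g>k$. For $1\le j\le g-k$, put $v'_j=v_{k\lceil j/k\rceil}$. Then $v_{j+k}\le v'_j\le v_j$. The items $v'_j$ satisfy the hypothesis and have at most $k$ distinct sizes. Pack all but $k$ of them, and put $v_{j+k}$ in the place of $v'_j$. At most $2k$ original items are left. \qed
\end{proof}

Given $w_1\ge\dots\ge w_n\ge0$, a vector $y\in\mathbb Z^n$ describes $y_i$ bins of capacity $w_i$ if $y_i>0$, and $|y_i|$ items of size $w_i$ if $y_i<0$. We call $y$ \emph{packable} if all its items can be packed into its bins. Thus $\bb\rhd\ba$ holds exactly when $Z=(Z_1,\dots,Z_n)$ is packable.

A bin and an item of equal size can be \emph{cancelled} from any packing. If the item lies in that bin, delete both. Otherwise, first move the contents of the bin to the place of the item. It follows that a sum of packable vectors is packable.

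\begin{lemma}\label{lem:dom}
If $y$ is packable, $y'\in\mathbb Z^n$, and $\sum_{i\le j}y'_i\ge\sum_{i\le j}y_i$ for all $j$, then $y'$ is packable.
\end{lemma}

\begin{proof}
The difference $y'-y$ is a nonnegative integer combination of $e_n$ and the vectors $e_j-e_{j+1}$, where $e_j$ is the $j$th unit vector. Each of these is packable. \qed
\end{proof}

\subsection{The least favorable preferences}

Let $\delta=p-q$. For $t\ge0$, the tilted law $y\mapsto\nu(y)e^{ty+\psi(t)}$ has mean $-\psi'(t)$, which increases from $-\delta$ towards $1$. For $z\in[-\delta,1)$, let $\nu_z$ be the tilted law with mean $z$, and let $t(z)$ be its parameter. Let $\nu_1$ be the point mass at $1$. We denote by $K(z)$ the relative entropy of $\nu_z$ with respect to $\nu$. It is continuous on $[-\delta,1]$, and $K(z)=z\,t(z)+\psi(t(z))$ for $z<1$. In particular $K'=t$. We need four estimates:
\begin{align}
K(z)&\ge\tfrac12(z+\delta)^2, \label{eq:K1}\\
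t(z)&\le C(z+\delta)\qquad\text{for }z\le\tfrac12, \label{eq:K2}\\
K(1)-K(z)&\le(1-z)\log\frac{2e}{q(1-z)}\qquad\text{for }z<1, \label{eq:K3}\\
\Var_{\nu_z}\Bigl(\log\frac{d\nu_z}{d\nu}\Bigr)&\le C\,K(z). \label{eq:K4}
\end{align}
The first holds because $K(-\delta)=K'(-\delta)=0$ and $K''=1/\Var_{\nu_z}(Z_1)\ge1$. The second holds because $t$ is smooth on $[-\delta,\frac12]$ and $t(-\delta)=0$. For the third, note that $1-z\le2\nu_z(Z_1\ne1)\le2e^{-t(z)}/q$. This gives $t(z)\le\log\frac{2}{q(1-z)}$, and we integrate from $z$ to $1$.

The left side of~\eqref{eq:K4} is zero for $z=1$, and equals $t(z)^2\Var_{\nu_z}(Z_1)$ otherwise. For $z\le\frac12$, the estimate follows from~\eqref{eq:K1} and~\eqref{eq:K2}. For $\frac12<z<1$, the left side is at most $2(1-z)t(z)^2$, which is bounded, while $K(z)\ge\frac18$.

\begin{lemma}\label{lem:dual}
There are $1>z_1\ge\dots\ge z_n\ge-\delta$ such that
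\[
\sum_iK(z_i)=J(w)\qquad\text{and}\qquad\sum_iz_i\phi(w_i)\ge0\quad\text{for all }\phi\in\Phi .
\]
\end{lemma}

\begin{proof}
Let $\phi^*$ maximize the last sum in~\eqref{eq:J}. Put $t_i=\phi^*(w_i)$ and $z_i=-\psi'(t_i)$. Both sequences are nonincreasing. For $\phi\in\Phi$ and $\epsilon>0$, the function $\phi^*+\epsilon\phi$ is feasible. Differentiating at $\epsilon=0$ gives $\sum_iz_i\phi(w_i)\ge0$. The functions $(1\pm\epsilon)\phi^*$ are also feasible for small $\epsilon$, so $\sum_iz_it_i=0$. Hence $\sum_iK(z_i)=\sum_i\psi(t_i)=J(w)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

Take $z$ from Lemma~\ref{lem:dual} and set
\[
N=\bigl\lceil\max(10^4,50/\delta^2)\,(1+J)\bigr\rceil,\qquad h=\lceil N^{3/4}\rceil,\qquad M=2h^2,\qquad L=4h^2 .
\]
If $n<L$, append voters with $w_i=0$ and $z_i=-\delta$ until $n=L$. This affects neither the conclusions of Lemma~\ref{lem:dual} nor the event that $Z$ is packable. By~\eqref{eq:K1}, at most $8J/\delta^2\le N$ indices have $z_i>-\delta/2$. Therefore
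\begin{equation}\label{eq:drift}
z_i\le-\delta/2\qquad\text{for all }i>N .
\end{equation}

\medskip\noindent\emph{Step 1: A packing for the $L$ largest voters.}
Define
\[
u_j=\Bigl\lceil\sum_{i\le j}z_i\Bigr\rceil-\Bigl\lceil\sum_{i<j}z_i\Bigr\rceil\quad\text{for }j\le L,\qquad u_j=0\quad\text{for }j>L .
\]
Then $u_j\in\{-1,0,1\}$, and $u_j=1$ is possible only if $z_j>0$. So $u$ has at most $N$ bins. Up to index $L$, the partial sums of $u$ are at least those of $z$. Summation by parts, Lemma~\ref{lem:dual} and~\eqref{eq:drift} give, for every $\phi\in\Phi$,
\begin{equation}\label{eq:frac}
\sum_{i}u_i\phi(w_i)\ \ge\ \sum_{i\le L}z_i\phi(w_i)\ \ge\ -\sum_{i>L}z_i\phi(w_i)\ \ge\ 0 .
\end{equation}
Apply Lemma~\ref{lem:round} with $k=2h$. Changing at most $4h$ entries of $u$ from $-1$ to $0$ yields a packable vector $u'$. By~\eqref{eq:frac} with $\phi(s)=s$, a packing of $u'$ leaves total unused capacity at least
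\[
\sigma=-\sum_{i>L}z_iw_i .
\]

\medskip\noindent\emph{Step 2: A law with some reserve.}
Let $r$ be the least index with $\sum_{i\le r}(1-z_i)\ge9h$. By~\eqref{eq:drift}, we have $r\le N+9h\le2N\le M$. The sum at $r$ is at most $9h+2$. Put $\eta=3N/M\le\frac12$ and
\[
z'_i=\begin{cases}1,&i\le r,\\ z_i+\eta,&M<i\le L,\\ z_i,&\text{otherwise.}\end{cases}
\]
Let $\QQ$ be the law under which the $Z_i$ are independent with laws $\nu_{z'_i}$. Its relative entropy with respect to $\PP$ is $H=\sum_iK(z'_i)$.

The right side of~\eqref{eq:K3} is concave in $z$. By Jensen's inequality, the indices $i\le r$ contribute at most $(9h+2)\log(2er/q)$ to $H-J$. By~\eqref{eq:K2}, the Cauchy--Schwarz inequality and~\eqref{eq:K1}, the indices in $(M,L]$ contribute at most
\[
C\eta\sum_{M<i\le L}(z_i+\delta+\eta)\ \le\ C\bigl(\eta\sqrt{2MJ}+M\eta^2\bigr)\ \le\ CN^{3/4}.
\]
Hence
\begin{equation}\label{eq:H}
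H\le J+CN^{3/4}\log N .
\end{equation}
In the next three steps we show that $\QQ(Z\text{ is packable})\ge\frac15$.

\medskip\noindent\emph{Step 3: The large voters.}
The variance of $\sum_{i\le L}Z_i$ under $\QQ$ is at most $4h^2$. By Kolmogorov's maximal inequality, with $\QQ$-probability at least $\frac34$,
\[
\sum_{i\le j}Z_i\ge\sum_{i\le j}z'_i-4h\qquad\text{for all }j\le L .
\]
Suppose that this holds. For $j\le r$, we have $\sum_{i\le j}Z_i=j\ge\sum_{i\le j}u'_i$ almost surely. For $r<j\le L$,
\[
\sum_{i\le j}Z_i\ \ge\ \sum_{i\le j}z_i+5h\ \ge\ \sum_{i\le j}u_i-1+5h\ \ge\ \sum_{i\le j}u'_i .
\]
At $j=L$, there is an additional surplus of $M\eta=3N$. Thus
\begin{equation}\label{eq:head}
\sum_{i\le j}Z_i\ \ge\ \sum_{i\le j}(u'+3Ne_L)_i\qquad\text{for all }j\le L .
\end{equation}

\medskip\noindent\emph{Step 4: The small voters.}
For $j\ge L$, let
\[
T_j=\sum_{L<i\le j}Z_i,\qquad R_j=T_j-\min_{L\le l\le j}T_l .
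\]
Let $G$ be the set of indices $j>L$ at which $T_j$ reaches a new strict minimum. These are the small $A$-voters who remain after each small $B$-voter has been matched, where possible, with a later $A$-voter. We have
\begin{equation}\label{eq:tail}
T_j=R_j-|G\cap(L,j]|\ \ge\ -|G\cap(L,j]| .
\end{equation}
With $w_{n+1}=0$, summation by parts gives
\[
\sum_{j\in G}w_j=\sigma+Y+W,\qquad Y=-\sum_{j>L}(Z_j-z_j)w_j,\qquad W=\sum_{j>L}R_j(w_j-w_{j+1}).
\]

To bound $W$, let $\beta=(2+\delta)/(2-\delta)$. For $i>L$,~\eqref{eq:drift} gives $\QQ(Z_i=-1)\ge\beta\,\QQ(Z_i=1)$, and hence $\E_\QQ\beta^{Z_i}\le1$. Now $R_j$ is the maximum of the partial sums of $Z_j,Z_{j-1},\dots,Z_{L+1}$, including the empty sum. The maximal inequality for nonnegative supermartingales yields $\QQ(R_j\ge k)\le\beta^{-k}$. So $\E_\QQ R_j\le1/(\beta-1)\le1/\delta$, and $\E_\QQ W\le w_L/\delta$. By Markov's inequality, $W\le10w_L/\delta$ with probability at least $0.9$.

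The variable $Y$ is a sum of independent centered terms, each bounded by $2w_L$ in absolute value. Let $s$ be its standard deviation. If $s\le20w_L$, Chebyshev's inequality gives $\QQ(Y\le40w_L)\ge\frac34$. Otherwise we use the Berry--Esseen inequality~\cite{Shev}. It states that the distribution function of $Y/s$ differs from the standard normal one by at most $s^{-3}$ times the sum of the third absolute moments of the terms. This is at most $2w_L/s\le0.1$, so $\QQ(Y\le0)\ge0.4$.

Since $40+10/\delta\le N$, we conclude that with $\QQ$-probability at least $0.3$,
\begin{equation}\label{eq:vol}
\sum_{j\in G}w_j\le\sigma+Nw_L .
\end{equation}

\medskip\noindent\emph{Step 5: The imitation.}
The events in Steps 3 and 4 are independent. So~\eqref{eq:head} and~\eqref{eq:vol} both hold with $\QQ$-probability at least $\frac34\cdot0.3>\frac15$. Suppose that they do.

Take the packing of $u'$ from Step 1, and add $N$ empty bins of capacity $w_L$. There are now at most $2N$ bins, with total unused capacity at least $\sigma+Nw_L$. By Lemma~\ref{lem:cut}, all but at most $2N$ of the items $w_j$, $j\in G$, fit into this unused space. Each remaining item has size at most $w_L$, so $2N$ further bins of capacity $w_L$ hold them. After a cancellation at index $L$ if needed, this shows that
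\[
y=u'+3Ne_L-\sum_{j\in G}e_j
\]
is packable. By~\eqref{eq:head} and~\eqref{eq:tail}, every partial sum of $Z$ is at least the corresponding partial sum of $y$. Lemma~\ref{lem:dom} shows that $Z$ is packable.

\medskip\noindent\emph{Step 6: Return to the true law.}
Under $\QQ$, the variable $\Lambda=\log(d\QQ/d\PP)$ has mean $H$. By~\eqref{eq:K4} and~\eqref{eq:H}, its variance is at most $CN$. Chebyshev's inequality gives $\Lambda\le H+C\sqrt N$ with $\QQ$-probability at least $0.9$. Therefore
\[
\PP(\bb\rhd\ba)\ \ge\ \E_\QQ\bigl[e^{-\Lambda}\,\mathbf 1\{Z\text{ is packable}\}\bigr]\ \ge\ \tfrac1{10}\,e^{-H-C\sqrt N}.
\]
Together with~\eqref{eq:H} and $N\le C(1+J)$, this proves the theorem. \qed

\section{The Largest Possible Gain over Conventional Voting}\label{sec:gain}

We now compare the optimal exponent with the conventional one. Define
\[
\rho=\rho(p,q)=\sup_w\frac{J(w)}{I(w)},
\]
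where the supremum is over all communities. A community is \emph{two-level} if its stakes take only two values, $1$ and some $v>1$.

\begin{theorem}\label{thm:gain}
Fix $p>q>0$ with $p+q\le1$.
\begin{enumerate}
\item[(i)] For every $\gamma>\rho$, there is $c=c(p,q,\gamma)>0$ such that every community $w$ and every procedure $f$ satisfy
\[
P_f(B\mid w)\ge c\,P^c(B\mid w)^\gamma .
\]
\item[(ii)] For every $\gamma<\rho$, the ratio $P_f(B\mid w)/P^c(B\mid w)^\gamma$ can be made arbitrarily small. This can be done with a two-level community and with $f$ equal to $\lfloor\cdot\rfloor$-delegation with sufficiently many delegators.
\item[(iii)] We have
\[
1<\frac{\psi(\theta)}{\psi(2\theta/3)}\le\rho<\frac32 ,
\]
and $\rho(p,1-p)\to3/2$ as $p\to1$.
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:main} is the case $\gamma=3/2$ of (i). The proof rests on a criterion that determines $\rho$ without reference to communities. Fix $\gamma\ge1$. For real $t$, let $\alpha(t)$ be the unique number in $(-\infty,\theta]$ with $\gamma\psi(\alpha(t))=\psi(t)$. The function $\alpha$ increases up to $t=\theta$, satisfies $\alpha(2\theta-t)=\alpha(t)$, and is positive exactly on $(0,2\theta)$. By the symmetry of $\psi$,
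\begin{equation}\label{eq:alpha}
\gamma\psi(x)\ge\psi(t)\quad\Longleftrightarrow\quad\alpha(t)\le x\le2\theta-\alpha(t).
\end{equation}

\begin{lemma}\label{lem:crit}
For $\gamma\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $J(w)\le\gamma I(w)$ for every community $w$.
\item[(b)] $I(\lfloor w\rfloor)\le\gamma I(w)$ for every two-level community $w$.
\item[(c)] $(k+1)\alpha(s)+\alpha(ks)\le2\theta$ for all integers $k\ge1$ and all $s\in(0,\theta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) implies (b) because $\lfloor\cdot\rfloor\in\Phi$.

Suppose that (c) fails for some $k$ and $s$. Choose $v\in(k,k+1)$ with $v\alpha(s)+\alpha(ks)>2\theta$. Then the interval of all $\lambda$ with
\[
\frac{2\theta-\alpha(ks)}{v}<\lambda<\alpha(s)
\]
is nonempty. On this interval $0<\lambda<\theta<v\lambda$, and~\eqref{eq:alpha} gives
\[
\gamma\psi(\lambda)<\psi(s),\qquad\gamma\psi(v\lambda)<\psi(ks).
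\]
The ratio $\psi'(\lambda)/(-v\psi'(v\lambda))$ is positive, continuous and strictly decreasing there. Choose $\lambda$ so that it equals a rational number $n_2/n_1$. Let $w$ have $n_1$ stakes equal to $1$ and $n_2$ stakes equal to $v$. Then $\lambda$ satisfies the first-order condition for $I(w)$, so
\[
\gamma I(w)=\gamma\bigl(n_1\psi(\lambda)+n_2\psi(v\lambda)\bigr)<n_1\psi(s)+n_2\psi(ks)\le I(\lfloor w\rfloor).
\]
Thus (b) fails, and we have shown that (b) implies (c).

Finally, assume (c). Let $w$ be a community, $\phi\in\Phi$ and $t_i=\phi(w_i)$. We claim that
\begin{equation}\label{eq:pair}
\frac{w_j}{w_i}\,\alpha(t_i)+\alpha(t_j)\le2\theta\qquad\text{for all }i,j .
\end{equation}
Since $\alpha\le\theta$, this is clear if $\alpha(t_i)\le0$ or $w_j<w_i$. Otherwise $t_i>0$ and $k=\lfloor w_j/w_i\rfloor\ge1$. Superadditivity gives $t_j\ge kt_i$. Put $s=\min(\theta,t_j/k)$. If $s=t_j/k$, then $t_i\le s\le\theta$ and $ks=t_j$. If $s=\theta$, then $\alpha$ is maximal at $s$, and $\theta\le ks\le t_j$. In both cases $\alpha(t_i)\le\alpha(s)$ and $\alpha(t_j)\le\alpha(ks)$. As $w_j/w_i<k+1$, statement (c) gives~\eqref{eq:pair}.

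Now let $\lambda=\min_j(2\theta-\alpha(t_j))/w_j>0$. By~\eqref{eq:pair}, we have $\alpha(t_i)\le\lambda w_i\le2\theta-\alpha(t_i)$ for every $i$. By~\eqref{eq:alpha},
\[
\sum_i\psi(t_i)\le\gamma\sum_i\psi(\lambda w_i)\le\gamma I(w).
\]
Maximizing over $\phi$ proves (a). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gain}]
We begin with (iii). Let $\gamma\ge1$. Concavity and $\psi(0)=0$ give $\gamma\psi(t/\gamma)\ge\psi(t)$ for all real $t$. So $\alpha(t)\le t/\gamma$ by~\eqref{eq:alpha}. Using the symmetry of $\alpha$,
\[
k\alpha(s)+\alpha(ks)=k\alpha(s)+\alpha(2\theta-ks)\le\frac{ks}{\gamma}+\frac{2\theta-ks}{\gamma}=\frac{2\theta}{\gamma}.
\]
Since $\alpha(s)\le\alpha(\theta)$, condition (c) holds if $2\theta/\gamma\le2\theta-\alpha(\theta)$. By~\eqref{eq:alpha} and Lemma~\ref{lem:crit}, we obtain
\begin{equation}\label{eq:suff}
\gamma\,\psi(2\theta/\gamma)\ge\psi(\theta)\quad\Longrightarrow\quad\rho\le\gamma .
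\end{equation}
At $\gamma=3/2$, symmetry and strict concavity give
\[
\tfrac32\psi(4\theta/3)=\tfrac32\psi(2\theta/3)>\psi(\theta).
\]
By continuity,~\eqref{eq:suff} applies to some $\gamma<3/2$.

For the lower bound, let $w=(2-\epsilon,1,1)$. Then $J(w)\ge I(\lfloor w\rfloor)=3\psi(\theta)$. As $\epsilon\downarrow0$, the exponent $I(w)$ tends to $\max_\lambda(\psi(2\lambda)+2\psi(\lambda))$. This maximum is attained at $\lambda=2\theta/3$ and equals $3\psi(2\theta/3)$. Hence $\rho\ge\psi(\theta)/\psi(2\theta/3)>1$. If $q=1-p$, then $\psi(t)=\log\cosh\theta-\log\cosh(t-\theta)$. As $p\to1$, we have $\theta\to\infty$, $\psi(\theta)=\theta+O(1)$ and $\psi(2\theta/3)=2\theta/3+O(1)$. So the lower bound tends to $3/2$.

For (i), note that $\gamma/\rho>1$. Theorem~\ref{thm:opt} therefore gives a constant $c=c(p,q,\gamma)>0$ with
\[
P_f(B\mid w)\ \ge\ c\,e^{-(\gamma/\rho)J(w)}\ \ge\ c\,e^{-\gamma I(w)}\ \ge\ c\,P^c(B\mid w)^\gamma,
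\]
where the last step is~\eqref{eq:chernoff}.

For (ii), we may assume that $1\le\gamma<\rho$. By Lemma~\ref{lem:crit}, some two-level community $w$ has $I(\lfloor w\rfloor)>\gamma I(w)$. By Proposition~\ref{prop:del}, $\lfloor\cdot\rfloor$-delegation with enough delegators has error at most $2e^{-\ell I(\lfloor w\rfloor)}$ on $w^{(\ell)}$. By~\eqref{eq:cramer}, the ratio in (ii) tends to zero as $\ell\to\infty$. \qed
\end{proof}

\begin{example}
Let $p=0.7$ and $q=0.3$, as in the experiments of~\cite{GSS}. Then $\psi(\theta)\approx0.08718$ and $\psi(2\theta/3)\approx0.07724$. Also, $\gamma\psi(2\theta/\gamma)\approx0.08785$ for $\gamma=1.34$. By Theorem~\ref{thm:gain}(iii) and~\eqref{eq:suff}, we have $1.12<\rho\le1.34$.
\end{example}

\section{Exact Results for Communities of Any Size}\label{sec:small}

The constants above make the theorems informative only when the error is small. The two statements in this section involve no such constants.

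The \emph{Nakamoto coefficient} of $w$ is the least number of voters who together hold at least half of the stake. The next proposition limits how far any procedure can raise the size of the smallest controlling coalition.

\begin{proposition}\label{prop:nak}
Let $w$ have Nakamoto coefficient $k$. Then some set of at most $\lfloor3k/2\rfloor$ voters can, under every procedure, win against all other voters with probability at least $1/2$. For every $k$, there are a community with Nakamoto coefficient $k$ and a Sybil-proof procedure under which every smaller set surely loses against all other voters.
\end{proposition}

\begin{proof}
Use the $k$ largest voters as bins and all others as items. By Lemma~\ref{lem:cut}, at most $k-1$ items stay unpacked. List these voters by decreasing stake, and add the first, third, fifth and so on to the coalition. Each added voter imitates the next one on the list, if there is one. At most $\lfloor k/2\rfloor$ voters are added, and the coalition can imitate its complement.

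For sharpness, take $k$ voters with stake $2-1/k$ and $2k-1$ voters with stake $1$. The Nakamoto coefficient is $k$. Under $\lfloor\cdot\rfloor$-majority, each of the $3k-1$ voters has one vote. A tie thus requires at least $\lceil(3k-1)/2\rceil=\lfloor3k/2\rfloor$ voters. \qed
\end{proof}

The gains in Theorem~\ref{thm:gain}(ii) come from matching the rule to the community. This cannot be avoided.

\begin{proposition}\label{prop:nfl}
Let $q=1-p$. Suppose that a fixed Sybil-proof procedure $f$ satisfies $P_f(B\mid w)\le P^c(B\mid w)$ for all communities $w$. Then $f(\bb,\ba)=1$ whenever $\bb$ has a larger total stake than $\ba$.
\end{proposition}

\begin{proof}
Consider a division of the $n$ voters into two sides, of sizes $j$ and $n-j$. Suppose that the first side wins with probability $g$. The two ways of assigning the alternatives to the sides contribute
\[
g\,q^jp^{n-j}+(1-g)\,p^jq^{n-j}
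\]
to the error. For $j>n/2$, this is uniquely minimized at $g=1$, and for $j=n/2$ it is constant. With equal stakes, conventional voting minimizes every contribution, so $f$ must do so too. Thus, when all balances are equal, the side with more accounts surely wins under $f$.

Next, take $k\ge2$ small voters with stake $\epsilon$ and one large voter with stake $(k-\frac12)\epsilon$. If the large voter has an ally, her side can imitate $k$ accounts of balance $\epsilon$, against at most $k-1$ such accounts. By Sybil-proofness, her side surely wins under $f$, as it does in conventional voting. In the only other division she is alone. There, conventional voting lets the $k$ small voters win, which uniquely minimizes the contribution. Hence $f$ also lets them win surely.

Now let $\bb$ have a larger total than $\ba$, and put $k=\sum_{s\in\bb}\lfloor s/\epsilon\rfloor$. For small $\epsilon$, we have $k\ge2$, and $(k-\frac12)\epsilon$ exceeds the total of $\ba$. Let $\mathbf e$ consist of $k$ copies of $\epsilon$. Then $\bb\rhd\mathbf e$ and $\{(k-\frac12)\epsilon\}\rhd\ba$. Applying Sybil-proofness to each side in turn gives
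\[
f(\bb,\ba)\ \ge\ f(\mathbf e,\ba)\ \ge\ f\bigl(\mathbf e,\{(k-\tfrac12)\epsilon\}\bigr)=1 . \tag*{\qed}
\]
\end{proof}

\section{Costly Identities and Several Alternatives}\label{sec:ext}

Suppose first that each additional account burns $\tau\ge0$ tokens. A voter with stake $s$ can then open accounts $s_1,\dots,s_k$ if $s_1+\dots+s_k+(k-1)\tau\le s$. Errors and Sybil-proofness now refer to these replacements.

\begin{corollary}\label{cor:cost}
With identity cost $\tau$, the bounds on $P^*(B\mid w)$ in Theorem~\ref{thm:opt} hold with $J=J(w+\tau\mathbf 1)$. Theorem~\ref{thm:gain}(i) holds with $P^c(B\mid w+\tau\mathbf 1)$ on the right side. The constants do not depend on $\tau$.
\end{corollary}

\begin{proof}
The budget constraint is equivalent to $\sum_j(s_j+\tau)\le s+\tau$. So the $B$-voters can imitate the $A$-voters exactly when they could do so without costs after all stakes are raised by $\tau$. For the same reason, weighted majority with weights $\phi(s+\tau)$ is Sybil-proof for every $\phi\in\Phi$. Now apply the earlier bounds to $w+\tau\mathbf 1$. \qed
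\end{proof}

The new benchmark gives each account its stake plus one identity fee, and it is itself Sybil-proof. Under full turnout, $w+\tau\mathbf 1$ is the expected weight vector after uniform delegation of total weight $n\tau$.

Now let there be $d\ge3$ alternatives. Each voter independently draws a favorite. Alternative $A$ has the largest probability $p$, and $B$ has the second largest probability $q$, where $0<q<p$. A procedure maps $d$ multisets of balances to a lottery and commutes with relabeling the alternatives. Its error is the probability that $A$ does not win when the other voters split optimally, with each account voting for its owner's favorite. Conventional voting is stake-weighted plurality.

\begin{corollary}\label{cor:multi}
With $d$ alternatives, the optimal error satisfies the bounds of Theorem~\ref{thm:opt}, with $(d-1)e^{-J}$ as the upper bound. Theorem~\ref{thm:gain}(i) holds with a constant that also depends on $d$.
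\end{corollary}

\begin{proof}
Set $Z_i=0$ for voters who favor neither $A$ nor $B$. If the $B$-voters imitate the $A$-voters, then $A$ and $B$ win with equal probability. So the error is again at least $\frac12\PP(\bb\rhd\ba)$.

Under plurality with weights $\phi(s)$, splitting raises no rival's total. For $t\ge0$, the expression $1+p(e^{-t}-1)+q'(e^t-1)$ is nondecreasing in $q'$. Hence Chernoff's bound for $B$ applies to each rival of $A$, and the error is at most $(d-1)e^{-I(\phi(w))}$. An optimal $\phi$ gives the upper bound. A linear $\phi$ gives the bound on conventional voting that is needed in the proof of Theorem~\ref{thm:gain}(i). \qed
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conc}

We have determined, to leading order in the exponent, how reliably a community without identities can select the ex-ante majority. Under independent, identically distributed preferences and without pooling of stakes, we draw three conclusions.
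\begin{enumerate}
\item Delegation can be made Sybil-proof, and it can still help the majority. A minimum balance suffices to approach the largest possible gain, in communities whose stakes suit that minimum.
\item Nothing more elaborate than a superadditive weight function is needed for the optimal exponent. The best function solves a finite concave program.
\item The gain is bounded. No procedure multiplies the error exponent or the Nakamoto coefficient by more than $3/2$. Larger gains require something beyond balances and ballots, such as identity fees, verified identities or informed delegators.
\end{enumerate}

Several questions remain open. We do not know the true order of the remainder in Theorem~\ref{thm:opt}, or whether the constant in~\eqref{eq:main} can be chosen independently of $p$ and $q$. An absolute constant would extend the bound to very close elections. It would also be interesting to find the optimal procedure when splitting need only be unprofitable in expectation, and when preferences are correlated or depend on stake.

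\begin{thebibliography}{99}

\bibitem{BVBL} A. Bennett, P. Vander Vos, M. Belenkiy, D. V. Le. Concave is the new linear: Sybil attacks collapse anti-plutocratic DAO voting. arXiv:2605.18990, 2026.

\bibitem{CPR} X. Chen, C. Papadimitriou, T. Roughgarden. An axiomatic approach to block rewards. In \emph{Advances in Financial Technologies}, 2019.

\bibitem{Conitzer} V. Conitzer. Anonymity-proof voting rules. In \emph{WINE}, 2008.

\bibitem{DZ} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem{Douceur} J. R. Douceur. The Sybil attack. In \emph{IPTPS}, 2002.

\bibitem{FS} S. P. Fekete, J. Schepers. New classes of fast lower bounds for bin packing problems. \emph{Mathematical Programming} 91, 2001.

\bibitem{FL} W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1, 1981.

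\bibitem{GMS} H. Gersbach, A. Mamageishvili, M. Schneider. Vote delegation with unknown preferences. arXiv:2102.08835, 2021.

\bibitem{GSS} H. Gersbach, M. Schneider, P. Shahkar. Effects of vote delegation in blockchains: Who wins? arXiv:2408.05410, 2024.

\bibitem{GG} P. C. Gilmore, R. E. Gomory. A linear programming approach to the cutting-stock problem. \emph{Operations Research} 9, 1961.

\bibitem{HS} P. J. Huber, V. Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics} 1, 1973.

\bibitem{KMP} A. Kahng, S. Mackenzie, A. D. Procaccia. Liquid democracy: An algorithmic perspective. \emph{Journal of Artificial Intelligence Research} 70, 2021.

\bibitem{KK} N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, 1982.

\bibitem{Lenzi} J. Lenzi. An efficient and Sybil attack resistant voting mechanism. arXiv:2407.01844, 2024.

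\bibitem{LS} J. D. Leshno, P. Strack. Bitcoin: An axiomatic approach and an impossibility theorem. \emph{American Economic Review: Insights} 2, 2020.

\bibitem{MKB} V. Mohan, P. Khezr, C. Berg. Voting with time commitment for decentralized governance: Bond voting as a Sybil-resistant mechanism. \emph{Management Science} 70, 2024.

\bibitem{NP} S. Nitzan, J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{International Economic Review} 23, 1982.

\bibitem{PMSM} M. Pan, B. Mazorra, C. Schlegel, A. Mamageishvili. On Sybil-proof mechanisms. arXiv:2407.14485, 2024.

\bibitem{Shev} I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics} 82, 2010.

\bibitem{Starr} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 1969.

\bibitem{Strnad} J. Strnad. Delegation and participation in decentralized governance: An epistemic view. arXiv:2505.04136, 2025.

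\bibitem{WC} L. Wagman, V. Conitzer. False-name-proof voting with costs over two alternatives. \emph{International Journal of Game Theory} 43, 2014.

\end{thebibliography}

\appendix
\bigskip
\noindent\textbf{Table of Notations}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{9cm}|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$w$, $n$, $m$ & Stakes, number of voters, number of delegators\\ \hline
$p$, $q$ & Probabilities of preferring $A$ and $B$\\ \hline
$\ba$, $\bb$ & Multisets of stakes of the $A$-voters and the $B$-voters\\ \hline
$\bb\rhd\ba$ & The stakes $\bb$ can be split so as to imitate $\ba$\\ \hline
$P^c$, $P_f$, $P^*$ & Error of conventional voting, error of $f$, optimal error\\ \hline
$\Phi$ & Nonnegative superadditive functions\\ \hline
$\psi$, $\theta$ & The function $-\log\E e^{tZ_1}$ and its maximizer\\ \hline
$I(w)$, $J(w)$ & Conventional exponent and optimal exponent\\ \hline
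$\rho$ & Supremum of $J(w)/I(w)$ over all communities\\ \hline
\end{tabular}
\end{center}

\end{document}
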